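\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}
\newcommand{\lo}{\underline{p}}
\newcommand{\hi}{\overline{p}}
\newenvironment{Proof}{\par\noindent\textsc{Proof.} }{\hfill$\square$\par\medskip}

\title{Allocating Indivisible Resources under Price Rigidities:\\
A Short Proof by Last Partners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When prices have floors and ceilings, a market for indivisible items may need rationing in order to clear. Huang, Lou and Wen showed that their ascending mechanism MAPR reaches a constrained Walrasian equilibrium for truthful unit-demand buyers with integer values and integer price bounds. Its running time is polynomial in the numbers of buyers and items and in the total width of the price intervals. We give a shorter proof of this theorem for the unchanged mechanism. The difficult point is that every item priced above its floor must find a buyer. In place of an induction over rounds that counts the demand for every subset of such items, we name a buyer for each item: its partner in the last round in which it was contested.
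\end{abstract}

\section{Introduction}

Ascending auctions let a seller allocate goods without asking buyers for their values. In the auction of Demange, Gale and Sotomayor \cite{DGS}, each buyer wants at most one item and reports her favourites at the current prices. The seller raises the prices in a minimal over-demanded set, and repeats until all buyers can be served.

Price rigidities obstruct this process. Under rent control, for instance, several tenants may still want the same flat when its rent has reached the legal maximum. Talman and Yang \cite{TY} proposed an auction that settles such conflicts by lottery, with \emph{constrained Walrasian equilibrium} as its solution concept. Huang, Lou and Wen \cite{HLW} made this auction into an explicit algorithm, MAPR. Their main result (Theorem 2 of \cite{HLW}, with the accompanying time bound) is that MAPR always finds such an equilibrium. Herings \cite{Herings} obtains equilibria under price controls in a more general matching model, but by a different adjustment process.

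The difficulty in analysing MAPR is that prices never fall. An item whose price has risen might later be abandoned, and equilibrium forbids this. The proof in \cite{HLW} excludes it in three stages. It first bounds the demand for each subset of a minimal over-demanded set (Lemma 2 there). It then shows, by induction on the rounds, that no subset of the remaining raised items is under-demanded, with separate counts for price rises and lotteries (Lemma 4). Finally, a second Hall-type theorem, this time for items, converts these inequalities into a matching (Lemma 3). Batziou, Bichler and Fichtl \cite{BBF}, following van der Laan and Yang \cite{LY}, use a similar induction on under-demanded sets for buyers with budgets.

In this paper we write the matching down directly. In each round, pair the contested items with buyers who demand only contested items and who do not win that round's lottery. Once an item has been contested for the last time, its partner demands it for good. This demand keeps her out of all later contests, so she can neither win a lottery nor acquire another partner.

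The contributions are as follows.
\begin{itemize}
\item We replace the three stages above by this last-partner argument (Lemma~\ref{last}). It needs no under-demanded sets, no inequalities maintained over subsets, and no second Hall-type theorem.
\item We give a complete proof of the theorem, including both subroutines of MAPR. The only result we quote is the augmenting-path algorithm for bipartite matching, which MAPR itself calls.
\end{itemize}
The other ingredients are not new. Lemma~\ref{hall} is Hall's theorem \cite{Hall} with its usual proof, and Lemma~\ref{circuit} is a familiar property of circuits in transversal matroids. The closing step of MAPR is an instance of the theorem of Mendelsohn and Dulmage \cite{MD}. Provisional partners go back to the Hungarian method \cite{Kuhn}, although ours occur only in the analysis. The monotonicity argument for lottery winners is that of \cite{HLW}.

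We first recall the model and fix notation for matchings. We then treat minimal over-demanded sets. After that we state MAPR and prove the theorem, and we end with some concluding remarks.

\section{Preliminaries}

There is a finite set $N$ of buyers and a finite set $X$ of items. One item, $o$, stands for buying nothing, and the others are called \emph{real}. Buyer $i$ has values $u_i:X\to\mathbb{Z}_+$ with $u_i(o)=0$. Item $a$ has a floor $\lo_a$ and a ceiling $\hi_a\geq\lo_a$ in $\mathbb{Z}_+$, both zero for $o$. An integer price vector $p$ is \emph{admissible} if $\lo\leq p\leq\hi$.

A \emph{rationing system} is a map $R:N\times X\to\{0,1\}$ with $R(i,o)=1$ for all $i$. Item $a$ is \emph{permitted} to $i$ if $R(i,a)=1$. Given $p$ and $R$, the best surplus and the demand of $i$ are
\begin{align*}
V_i&=\max\{u_i(a)-p_a : R(i,a)=1\},\\
D_i&=\{a : R(i,a)=1,\ u_i(a)-p_a=V_i\}.
\end{align*}
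An \emph{allocation} is a map $\pi:N\to X$ that gives no real item to two buyers. The triple $\langle p,R,\pi\rangle$ is a \emph{constrained Walrasian equilibrium} if:
\begin{itemize}
\item[(1)] $p$ is admissible and $R$ is a rationing system;
\item[(2)] $\pi$ is an allocation with $\pi(i)\in D_i$ for every $i$;
\item[(3)] every item with $p_a>\lo_a$ is allocated;
\item[(4)] if $R(i,a)=0$, then $p_a=\hi_a$ and $a$ is allocated;
\item[(5)] if $R(i,a)=0$, then $i$ would demand $a$ were that one entry reset to $1$; equivalently, $u_i(a)-p_a\geq V_i$.
\end{itemize}

\begin{Example}\label{ex}
Take three real items $(a,b,c)$ with floors $(0,0,0)$ and ceilings $(1,5,5)$, and four buyers with values
\[
u_1=(5,0,2),\quad u_2=(4,4,0),\quad u_3=(0,4,4),\quad u_4=(0,0,3).
\]
Let $p=(1,1,2)$, and let $R(1,a)$ be the only zero entry of $R$. Giving $o,a,b,c$ to buyers $1,2,3,4$ respectively yields a constrained Walrasian equilibrium.
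\end{Example}

\section{Demand Graphs and Maximum Matchings}

In this section and the next we fix a group of buyers and their demands. The \emph{demand graph} joins each buyer $i$ to the real items in $D_i$, and matchings are taken in this graph. A buyer is \emph{strict} if $o\notin D_i$. A set of buyers is \emph{matchable} if some matching covers it.

We use the augmenting-path algorithm in the following form \cite[Chapter 16]{Schrijver}. Given any matching in a bipartite graph, it finds in polynomial time a maximum matching that covers every vertex covered by the given one.

\begin{Lemma}[Hall]\label{hall}
If a set $C$ of strict buyers is not matchable, then some set $Y\subseteq\bigcup_{i\in C}D_i$ contains the demands of more than $|Y|$ members of $C$.
\end{Lemma}
\begin{Proof}
Take a maximum matching between $C$ and the real items, and a buyer $i\in C$ whom it misses. Let $Y$ consist of the items reachable from $i$ by alternating paths. Every item of $Y$ has a partner, since otherwise the matching could be augmented. By construction, $Y$ contains the demands of these $|Y|$ partners and of $i$.
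\end{Proof}

\section{Minimal Over-demanded Sets of Items}

For a set $S$ of real items, let $B(S)$ be the set of buyers in the group with $D_i\subseteq S$. We call $S$ \emph{over-demanded} if $|B(S)|>|S|$, and \emph{minimal} if in addition no proper subset is over-demanded. Over-demanded sets are nonempty, because demands are. By Lemma~\ref{hall} and the pigeonhole principle, $S$ contains an over-demanded set exactly when $B(S)$ is not matchable.

When the strict buyers are not matchable, the subroutine MODS of \cite{HLW} proceeds as follows.
\begin{quote}
\textbf{MODS.} Let $S$ be the set $Y$ constructed in Lemma~\ref{hall}, with $C$ the set of all strict buyers. Examine each $a\in Y$ once, and delete it from $S$ if $B(S\setminus\{a\})$ is not matchable. Return $S$.
\end{quote}
Throughout, $S$ contains an over-demanded set. When $a$ is kept, $S\setminus\{a\}$ contains none, and this stays true as $S$ shrinks. So MODS returns a minimal over-demanded set, using at most $|X|$ matching computations.

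We need just one property of such a set.

\begin{Lemma}\label{circuit}
If $S$ is a minimal over-demanded set, then any $|S|$ members of $B(S)$ can be matched onto $S$.
\end{Lemma}
\begin{Proof}
Otherwise Lemma~\ref{hall}, applied to these $|S|$ buyers, gives an over-demanded set $Y\subseteq S$ with $|Y|<|S|$.
\end{Proof}

\section{The Mechanism and Its Correctness}

We restate MAPR without its messages, assuming that buyers report their true demands. A buyer is \emph{active} until she wins a lottery, and an item is \emph{free} until it is won in one. From now on, the demand graph and $B(S)$ refer to the active buyers.

\begin{center}\textsc{MAPR}\end{center}
Start with $p=\lo$ and $R\equiv1$, and repeat the following round.
\begin{itemize}
\item[\textbf{A.}] While some active buyer $i$ demands items that are not free, set $R(i,a)=0$ for those items $a$ and ask for her demand again.
\item[\textbf{B.}] If the strict active buyers are matchable, run RM and stop. Otherwise let $S$ be the output of MODS.
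\item[\textbf{C.}] If every item of $S$ is below its ceiling, raise each price in $S$ by $1$. Otherwise pick $a\in S$ with $p_a=\hi_a$, and award it by lottery to a member of $B(S)$ who demands it.
\end{itemize}
\begin{quote}
\textbf{RM.} Let $U$ be the set of free items with $p_a>\lo_a$. Find a maximum matching $M_1$ between the active buyers and $U$. Starting from the edges of $M_1$ at strict buyers, augment to a maximum matching $M_2$ between the strict active buyers and the real items. Allocate along $M_2$ and along those edges of $M_1$ that share no vertex with $M_2$. Lottery winners receive their prizes, and all remaining buyers receive $o$.
\end{quote}
In the numbering of \cite{HLW}, A is steps (2)--(5), B is steps (6) and (9), and C is steps (7) and (8).

By Lemma~\ref{circuit}, every item of $S$ is demanded by a member of $B(S)$. Hence the lottery has an entrant and, because of step A, all items of $S$ are free.

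Prices never fall and permissions are never restored, so $V_i$ never increases. Therefore:
\begin{equation}\tag{$*$}
\text{once $u_i(a)-p_a\geq V_i$ holds, it holds for as long as $p_a$ is unchanged.}
\end{equation}
For a permitted item, this inequality says that $a\in D_i$. For a rationed item, it is condition (5).

The next lemma is the heart of the proof.

\begin{Lemma}[Last partners]\label{last}
When RM is called, the items of $U$ can be matched to distinct active buyers who demand them.
\end{Lemma}
\begin{Proof}
For each round $t$ before the final one, let $S_t$ and $B_t$ be the sets $S$ and $B(S)$ at step B. We have $|B_t|>|S_t|$, and the round has at most one winner. So Lemma~\ref{circuit} gives a matching $K_t$, in that round's demand graph, that pairs all of $S_t$ with members of $B_t$ who do not win in round $t$.

Let $a\in U$. Its price has risen, so there is a last round $t$ with $a\in S_t$. Assign $a$ to its partner $i$ in $K_t$.

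\emph{Buyer $i$ demands $a$ from then on.} At step B of round $t$ we have $a\in D_i\subseteq S_t$. By integrality, her surplus from $a$ exceeds that from any permitted item outside $S_t$ by at least $1$. So she still demands $a$ if the prices in $S_t$ rise by $1$. After round $t$ the price of $a$ is constant, and $a$ is never rationed because it stays free. The claim follows from $(*)$.

Since $a$ lies in no later $S_s$, buyer $i$ lies in no later $B_s$. Thus she wins no lottery, and is active at the end. Moreover, $K_t$ is the last of our matchings that covers her. So $a$ is determined by $i$ as her own last partner, and distinct items are assigned to distinct buyers.
\end{Proof}

We can now prove the theorem of Huang, Lou and Wen. Put $\Delta=\sum_{a\in X}(\hi_a-\lo_a)$.

\begin{Theorem}\label{main}
In the integer model of Section 2, with truthful buyers, MAPR stops in time polynomial in $|N|$, $|X|$ and $\Delta$. Its output $\langle p,R,\pi\rangle$ is a constrained Walrasian equilibrium, however ties and lotteries are resolved.
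\end{Theorem}
\begin{Proof}
Each round but the final one raises a price or removes an active buyer. Prices never pass their ceilings, so there are at most $\Delta+|N|+1$ rounds. Each repetition within step A turns an entry of $R$ to zero, and the remaining work in a round is polynomial. This gives the time bound.

\emph{Conditions (1) and (4).} Prices stay admissible. An item is rationed only after it has been won. Such an item is real, remains at its ceiling, and goes to its winner.

\emph{Condition (5).} If $R(i,a)$ was set to $0$, then $i$ demanded $a$ just before, when $p_a$ was already final. Apply $(*)$.

\emph{Condition (2).} A winner demanded her prize at its final price, and it remains permitted to her because only active buyers lose permissions. By $(*)$ she still demands it. The edges used by RM form a matching of active buyers with items they demand, and these items are free by step A. Hence $\pi$ is an allocation. By the test in step B, $M_2$ covers every strict active buyer, so anyone who receives $o$ demands it.

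\emph{Condition (3).} Prizes are allocated, so consider $a\in U$. By Lemma~\ref{last}, the maximum matching $M_1$ covers $U$, and so has an edge $\{i,a\}$. If $M_2$ covers $a$, we are done. If not, then $i$ is not strict, since augmenting uncovers no vertex. Then $M_2$ misses both $i$ and $a$, and RM gives $a$ to $i$.
\end{Proof}

\begin{Example}
Table~\ref{run} shows a run on the market of Example~\ref{ex}, with one choice of the matchings $K_t$. Buyer $2$ wins $a$ in round $2$, so $K_2$ avoids her. At the end $U=\{b,c\}$. The last partner of $b$ is buyer $3$, from round $2$, and that of $c$ is buyer $1$, from round $3$. If RM takes these two pairs as $M_1$, it keeps the first and passes $c$ to the strict buyer $4$. The result is the equilibrium of Example~\ref{ex}.
\end{Example}

\begin{table}[ht]
\caption{A Run of MAPR and Its Partners}\label{run}
\begin{center}\small
\begin{tabular}{c|c|cccc|c|c}
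\hline
$t$ & $p$ & $D_1$ & $D_2$ & $D_3$ & $D_4$ & $S_t$ & $K_t$\\
\hline
1 & $(0,0,0)$ & $\{a\}$ & $\{a,b\}$ & $\{b,c\}$ & $\{c\}$ & $\{a,b,c\}$ & $1a,\,2b,\,3c$\\
2 & $(1,1,1)$ & $\{a\}$ & $\{a,b\}$ & $\{b,c\}$ & $\{c\}$ & $\{a,b,c\}$ & $1a,\,3b,\,4c$\\
3 & $(1,1,1)$ & $\{c\}$ & -- & $\{b,c\}$ & $\{c\}$ & $\{c\}$ & $1c$\\
4 & $(1,1,2)$ & $\{o,c\}$ & -- & $\{b\}$ & $\{c\}$ & -- & --\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}

We have reproved the correctness of MAPR from one observation: a raised item that stays free is the last partner of its own last partner. The matchings $K_t$ need no relation to one another, and the seller never computes them. As in \cite{HLW}, the time bound is polynomial in the width $\Delta$ of the price intervals, and is therefore pseudo-polynomial when prices are written in binary. It would be interesting to know whether last partners also shorten the analysis of auctions with budgets, such as that of \cite{BBF}, in which a price rise can be undone.

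\begin{thebibliography}{10}

\bibitem{BBF} E. Batziou, M. Bichler and M. Fichtl. Core-stability in assignment markets with financially constrained buyers. arXiv:2205.06132, 2022.

\bibitem{DGS} G. Demange, D. Gale and M. Sotomayor. Multi-item auctions. \emph{Journal of Political Economy}, 94(4):863--872, 1986.

\bibitem{Hall} P. Hall. On representatives of subsets. \emph{Journal of the London Mathematical Society}, 10:26--30, 1935.

\bibitem{Herings} P. J.-J. Herings. Equilibrium and matching under price controls. \emph{Journal of Economic Theory}, 177:222--244, 2018.

\bibitem{HLW} W. Huang, J. Lou and Z. Wen. Allocating indivisible resources under price rigidities in polynomial time. arXiv:1405.6573, 2014.

\bibitem{Kuhn} H. W. Kuhn. The Hungarian method for the assignment problem. \emph{Naval Research Logistics Quarterly}, 2:83--97, 1955.

\bibitem{LY} G. van der Laan and Z. Yang. An ascending multi-item auction with financially constrained bidders. \emph{Journal of Mechanism and Institution Design}, 1, 2016.

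\bibitem{MD} N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. \emph{Canadian Journal of Mathematics}, 10:230--241, 1958.

\bibitem{Schrijver} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{TY} D. Talman and Z. Yang. A dynamic auction for differentiated items under price rigidities. \emph{Economics Letters}, 99(2):278--281, 2008.

\end{thebibliography}
\end{document}
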